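# CRYPTOGRAPHIC LIMITS OF FEATURE COMPOSITION WHEN EVERY INTERMEDIATE FEATURE HAS A RANDOM WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hierarchy of $s$ features, built by composing two features at a time, and a noisy label in which every feature has its own independent Gaussian weight. For products of independent uniform variables, a bottom-up search learns this label in polynomial time. We show, under cryptographic assumptions, that this fails if either the product rule or the independence is dropped. Every polynomial-time learner then does asymptotically no better than predicting zero on some hierarchy. For Boolean compositions of uniform inputs, this follows from one-way functions, even with chosen queries and $s^{1/2-\varepsilon}$ labels carrying inverse-polynomial noise. For products of dependent variables on the unit circle, it follows from the hardness of learning with errors. For products of dependent signs, it follows from the hardness of learning parity with noise. In this last case the examples are random, the noise exceeds the signal by a polylogarithmic factor, and the label contains a fixed perturbation of vanishing relative size.

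**Key words.** feature construction, hierarchical learning, staircase property, computational hardness, pseudorandom functions

**AMS subject classifications.** 68Q32, 68Q17, 62H30, 94A60

## 1. Introduction.

This paper asks whether composite features can be found efficiently when each of their parts is informative about the label. Under standard cryptographic assumptions, the answer is no.

The question comes from the jump diffusion of Gadat [15], which builds on work of Amit and Geman [3] and Fleuret and Geman [14]. That process maintains a forest of features, multiplies two of them at a time, and favors the changes that improve a classifier. It is analyzed in [15] as time goes to infinity. The hope for a short running time rests on a principle common to all such methods: a complex feature is within reach if every step of its construction is rewarded.

Several theorems support this principle. Kalai, Samorodnitsky, and Teng [20] learn decision trees by greedy feature construction under perturbed product distributions. Abbe et al. [1] learn, under the uniform distribution, sparse polynomials whose monomials form a staircase. In [2], generic coefficients are used to rule out degenerate staircases. Daniely [9] learns circuits of any depth from labels that are random majorities of gates, provided each layer has more labels than gates.

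The classical hardness results [16], [21] do not contradict the principle, because their labels show only the last gate of a computation. The same holds for the perturbed networks of [10]. In [19] the intermediate values are shown, but they come from a mixture of different circuits.

We fix one hierarchy of $s$ features and give *every* feature an independent Gaussian weight in the label. An adversary can then neither omit an intermediate feature nor cancel it. We prove that learning remains hard in three situations.

- **Boolean compositions of uniform inputs.** We assume one-way functions. The learner may choose its examples and receive $s^{1/2-\varepsilon}$ labels for each, with inverse-polynomial noise. With subexponentially secure pseudorandom functions of logarithmic depth, the result holds at every height much larger than $\log\log s$.
- **Products of dependent signs**, which are features of the kind used in [15]. We assume that learning parity with noise is hard. The examples are random, the noise is polylogarithmically larger than the signal, and the model is slightly misspecified.
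- **Products of dependent phases.** We assume that learning with errors is hard. The model is exact, and chosen examples, many labels, and inverse-polynomial noise are again allowed.

To our knowledge, these are the first hardness results for a label to which all intermediate features contribute generically. They apply to all efficient algorithms. In particular, they apply to polynomially many steps of a jump process with an efficient base classifier.

The closest earlier work is in leakage-resilient cryptography [13]. Dodis and Pietrzak [11] built, on the tree of [16], a pseudorandom function that tolerates leakage from its internal states. A superpolynomial bound for one label and deep Boolean hierarchies can presumably be derived from it. Their analysis loses a factor exponential in the number of leaked bits. Ours avoids this loss, at the price of an advantage that vanishes without being negligible, and this gives both the many labels and the small height. Their construction also needs general gates, so it does not cover products.

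We borrow several other tools. Revealing all seeds off one path of a tree is known as puncturing [7]. Parallel computations serve as noise in [22], and Lemma 4.1 is a standard sampling argument in the spirit of [23]. The reduction from noisy observations to rare probes is due to [12], and parities with dependent noise are studied in [17]. The use of small errors in section 7 follows [4], [6].

Section 2 sets up the model and section 3 states the theorems. Section 4 contains an unpredictability argument that is used twice. Sections 5, 6, and 7 treat Boolean compositions, signs, and phases.

## 2. Notation and settings.

**2.1. Features and their composition.** Write $[n]=\{1,\dots,n\}$. A *hierarchy* of size $s$ is a list $u=(u_1,\dots,u_s)$ of functions of an input $X=(X^1,\dots,X^d)$. Each entry is either elementary or the composition of two earlier entries. All $d$ variables are in the list, and two entries may coincide as functions. The *height* is the length of the longest chain of compositions.

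In a *Boolean hierarchy*, the variables are signs and the elementary features are the variables and the constants $\pm1$. Each composition is a binary Boolean operation.

In a *product hierarchy*, the elementary features are the variables. Each composition multiplies two monomials with no variable in common. The variables are either *signs* or *phases*, that is, complex numbers of modulus one. The *degree* is the largest number of variables in a feature.

**2.2. Labels.** Given a $q\times s$ matrix $C$ and $\tau>0$, the vector of labels is
$$Y=f(X)+\tau\xi,\qquad f(X)=\operatorname{Re}\,(C\,u(X))\in\mathbb R^q,\tag{1}$$
where $\xi$ is a fresh standard Gaussian vector.

We say that the weights are *Gaussian* if the entries of $C$ are independent $N(0,1)$ variables, independent of the hierarchy and of the input. For phases, the real and imaginary parts are both taken in this way. The first coordinate of $f$ then satisfies $\mathbb E f_1(X)^2=s$.

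With Gaussian weights, every composition that adds a new direction is rewarded.

PROPOSITION 2.1 (each step is rewarded). *Fix a hierarchy, an input law, and a real function $g\in L^2$. Let $H_k$ be the span of the real and imaginary parts of $u_1,\dots,u_k$, and put $d_k=\operatorname{dist}(\operatorname{Re}u_k,H_{k-1})$. With probability at least $1-\delta$ over Gaussian weights, for all $k$,*
$$\operatorname{dist}(f_1+g,H_{k-1})^2-\operatorname{dist}(f_1+g,H_k)^2\ge(\delta d_k/s)^2 .$$

*Proof.* Suppose $d_k>0$, and let $e$ be the normalized component of $\operatorname{Re}u_k$ orthogonal to $H_{k-1}$. The left side is at least $\langle f_1+g,e\rangle^2$. This inner product is Gaussian with variance at least $d_k^2$, so its modulus is below $\delta d_k/s$ with probability at most $\delta/s$. ∎

*Remark* 2.2 (the easy case). Suppose the hierarchy is a product and $X$ is uniform on the cube or the torus. The monomials are then orthonormal. With probability $1-\delta$, the Fourier coefficient of $f_1+g$ at each $u_k$ has modulus at least $\delta/(2s)$. Start from the variables, multiply all pairs of retained monomials, and retain the products with a large estimated coefficient. Bessel's inequality bounds the number retained, and $s$ rounds find the whole hierarchy. This is the usual staircase argument (see [1]). Its cost is polynomial in $s$, $1/\delta$, $\tau$, and $\|g\|_2$.

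**2.3. Learners.** In our constructions, $X$ is a known function of a *scene* $\zeta$, drawn uniformly from a finite set. A *passive* learner receives independent scenes with their labels. A *query* learner chooses its scenes adaptively. Either learner then receives an independent test scene $\zeta^*$, with input $X^*$, and returns a prediction $\hat y$.

Learners may be randomized and nonuniform. They have access to $C$, to the map $\zeta\mapsto X$, and to the whole wiring of the hierarchy except a string of secret bits at its bottom.

DEFINITION 2.3 (defeating a learner). *A sequence of random instances, indexed by $s$, defeats time $T=T(s)$ if, for Gaussian weights, every learner running in time $T$ satisfies*
$$\mathbb E\,(\hat y-f_1(X^*))^2\ge(1-o(1))\,s .$$

The prediction $\hat y=0$ has error exactly $s$. By averaging, each learner also fails on some fixed instance, chosen before the weights. In all reductions, real numbers are handled with $(sT)^{O(1)}$ digits. This changes probabilities by $o(1)$ and will not be mentioned again.

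**2.4. Hardness assumptions.** Two random variables are *$(S,\delta)$-indistinguishable* if no circuit of size $S$ accepts them with probabilities differing by more than $\delta$. Two families indexed by $n$ are *indistinguishable* if they are $(n^c,n^{-c})$-indistinguishable for every $c$ and all large $n$.

A *keyed function* is a map $F:\{0,1\}^\kappa\times\{0,1\}^\kappa\to\{0,1\}^\kappa$ computed from both arguments by at most $\kappa^\nu$ binary gates, for a constant $\nu$. It is *$(S,\delta)$-secure* if, for a uniform key $w$, the values of $F(w,\cdot)$ at any list of at most $S$ distinct points are $(S,\delta)$-indistinguishable from uniform.

**(OWF)** One-way functions secure against polynomial-size circuits exist. By [16], [18], there is then a keyed function that is $(\kappa^c,\kappa^{-c})$-secure for every $c$ and all large $\kappa$.

**(PRF)** For some $\gamma\in(0,1)$, there is a $(2^{\kappa^\gamma},2^{-\kappa^\gamma})$-secure keyed function of depth $O(\log\kappa)$.

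**(LPN)** Let $\theta\in(0,1/2)$ be any constant and let $\mathbf s$ be uniform in $\mathbb F_2^\kappa$. Polynomially many samples $(\alpha,\langle\alpha,\mathbf s\rangle+e)$, with independent uniform $\alpha$ and $e\sim\mathrm{Bernoulli}(\theta)$, are indistinguishable from uniform [5].

**(LWE)** The same holds over $\mathbb Z_Q^n$, for every polynomially bounded power of two $Q$. The error is a discrete Gaussian of parameter $2\sqrt n$, truncated to $[-n,n]$ (see [24], [8]).

## 3. Main results.

**3.1. Statements.** Fix $\varepsilon\in(0,1/2)$ and $c\ge1$.

THEOREM 3.1 (Boolean compositions). *Suppose $\tau\le1$ and $q\log(s/\tau)\le s^{1/2-\varepsilon}$. Let the input be uniform on the cube, and allow queries.*

(i) *Under* (OWF), *there are random Boolean hierarchies of size $s$ and height at most $s^\varepsilon$ that defeat time $s^c$.*

(ii) *Under* (PRF), *there is $\beta>0$ such that, for all integers $1\le K\le s^\beta$, there are random Boolean hierarchies of size $s$ and height $O(K\log(K\log s))$ that defeat time $s^{\varepsilon K/8}$.*

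*In both cases, suppose instead that $C$ is any matrix with entries bounded by $s$, fixed before the hierarchy is drawn. Then no learner with this running time predicts $u_s(X^*)$ with probability more than $1/2+o(1)$.*

By (ii), the cost is superpolynomial as soon as the height divided by $\log\log s$ tends to infinity. At logarithmic height it is $s^{\Omega(\log s/\log\log s)}$. The last assertion allows one label to be $u_s$ itself, and the others to reveal signed majorities of gates as in [9].

THEOREM 3.2 (products of signs). *Assume* (LPN), *and let $q=1$ and $\tau=\sqrt s\,\log^2s$. There is a random instance, independent of the weights, consisting of an input law, a product hierarchy of signs, and a function $g$, with the following properties.*

1. *The hierarchy has size $s$, degree at most $s^\varepsilon$, and height $O(\log s)$.*
2. *We have $\mathbb E\,g(X)^2\le s^\varepsilon$.*
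3. *With labels $f(X)+g(X)+\tau\xi$, where $g$ is not given to the learner, the instance defeats passive learners running in time $s^c$.*

By Remark 2.2, neither $g$ nor this noise level would be an obstacle for uniform inputs.

THEOREM 3.3 (products of phases). *Assume* (LWE), *and let $q\le s^{1/2-\varepsilon}$ and $s^{-c}\le\tau\le1$. There are random input laws and product hierarchies of phases, of size $s$, degree at most $s^\varepsilon$, and height $O(\log s)$, for which the labels* (1) *defeat query learners running in time $s^c$.*

**3.2. Reduction to one feature.** Each proof builds a *core* hierarchy of deterministic size $o(s)$, with a distinguished feature $u_\star$.

We complete the core as follows. Append $\lceil2\sqrt s\rceil$ independent uniform signs $Z^k$ to the scene and to the variables. Add the features $u_\star Z^k$. Then add features $(u_\star Z^k)Z^l$, with $k<l$, until the size is exactly $s$.

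LEMMA 3.4 (one unpredictable feature suffices). *Suppose that, for Gaussian weights, every learner using at most $T$ labels and $(sT)^{O(1)}$ steps, with output $|\hat v|\le1$, satisfies*
$$\operatorname{Re}\mathbb E\,[\hat v\,u_\star(X^*)]\le o(1).\tag{2}$$
*Then the completed instance defeats time $T$.*

*Proof.* Let $s_1=s-o(s)$ be the number of added products. Write
$$f_1=f'+\operatorname{Re}(h\,u_\star),\tag{3}$$
where the second term is their contribution. The factor $h$ depends only on $C$ and $Z$, so the learner can compute it. At the test point,
$$\mathbb Ef'^2=s-s_1,\qquad \mathbb E(\operatorname{Re}hu_\star)^2=s_1,\qquad \mathbb E|h|^4\le8s^2 .$$
Let $\tilde y$ be $\hat y$ clipped to $[-|h|,|h|]$. Then
$$\mathbb E(\hat y-\operatorname{Re}hu_\star)^2\ge\mathbb E(\tilde y-\operatorname{Re}hu_\star)^2\ge s_1-2\operatorname{Re}\mathbb E[\tilde y\,h\,u_\star].$$
For fixed $M$, apply (2) to $\hat v=\tilde yh\,\mathbf 1_{\{|h|^2\le Ms\}}/(Ms)$. This gives
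$$\operatorname{Re}\mathbb E[\tilde yhu_\star]\le o(s)+8s/M .$$
Since $M$ is arbitrary and $\mathbb Ef'^2=o(s)$, the triangle inequality in $L^2$ ends the proof. ∎

## 4. Cascades.

Our hierarchies read an address $(b_1,\dots,b_K)\in[\Delta]^K$, one letter per level. Once $b_1,\dots,b_{j-1}$ are fixed, the contribution of level $j$ to the labels is described by a short table, however many examples are observed. We run $m$ parallel computations, called *lanes*, and continue with only one of them. The table is too short to say much about a lane chosen at random.

**4.1. Choice of a lane.**

LEMMA 4.1. *Let $W=(W^1,\dots,W^m)$ be uniform on $G^m$, where $G$ is finite. Let $\Lambda$ be a function of $W$ with at most $e^\lambda$ values. Let $I$ and $U$ be uniform on $[m]$ and $G$, independent of each other and of $W$. Then $(\Lambda,I,W^I)$ and $(\Lambda,I,U)$ are within $\sqrt{\lambda/2m}$ in total variation.*

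*Proof.* The $W^i$ are independent, so their mutual informations with $\Lambda$ sum to at most the entropy of $\Lambda$, which is at most $\lambda$. Apply Pinsker's inequality for each $i$, then Jensen's inequality. ∎

DEFINITION 4.2 (cascade). *Let $G$ be the set of bit strings of a given length, and let $\Pi=(\Pi_1,\dots,\Pi_K)$ be independent public parameters. For each $j$ we are given*

- *a possibly randomized map $\Phi_j:G\to(G^m)^\Delta$, determined by $\Pi_j$;*
- *a map $\Lambda_j$ on $G^m$ with at most $e^\lambda$ values, determined by $\Pi$.*

*Draw $W_0\in G^m$, lanes $I_1,\dots,I_K\in[m]$, and an address $b^*\in[\Delta]^K$, uniformly and independently. Set*
$$R_j=\Phi_j(W_{j-1}^{I_j}),\qquad W_j=R_j(b_j^*).$$
*The view $V$ consists of $\Pi$, the lanes $I_j$, the address $b^*$, the tables $\Lambda_j(W_{j-1})$, and the arrays $R_j(b)$ for $b\ne b_j^*$.*

We assume that all these objects can be sampled and evaluated in $(sT)^{O(1)}$ steps.

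**4.2. Unpredictability.** Fix a matrix $C$ with entries of modulus at most $s$ and with $q\le\sqrt s$ rows. Put
$$\eta=\tau/(Ts^3).$$
Consider an instance whose scenes contain an address. Couple it with a cascade in which $b^*$ is the address of the test scene. The test scene is independent of the instance, and its other components are independent of the cascade.

PROPOSITION 4.3 (the end of a cascade is unpredictable). *Assume the following.*

(a) *For uniform $U$ and $U'$, the pairs $(\Pi_j,\Phi_j(U))$ and $(\Pi_j,U')$ are $(S,\delta)$-indistinguishable for every $S=(sT)^{O(1)}$ and all large $s$.*

(b) *The view $V$ determines the data given to the learner. At every scene with address different from $b^*$, each coordinate of $f$ can be computed from $V$ within $2s\eta$, in $(sT)^{O(1)}$ steps.*

(c) *We have $|u_\star(X^*)-\psi(W_K,\zeta^*)|\le1/s$, where $\psi$ is efficiently computable, has modulus one, and has mean zero when its first argument is uniform.*

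*Then every query learner as in Lemma* 3.4 *satisfies*
$$\operatorname{Re}\mathbb E[\hat v\,u_\star(X^*)]\le2K\Big(\delta+\sqrt{\lambda/2m}\Big)+2T\Delta^{-K}+3/s .\tag{4}$$

*Proof.* *Step 1: simulation.* Run the learner on labels computed from $V$ by (b), with fresh noise added. Answer arbitrarily at address $b^*$.

In the true run, the queries are independent of $b^*$. They therefore hit it with probability at most $T\Delta^{-K}$. For any other query, the true and simulated answers are Gaussian vectors within $2s\eta\sqrt q/\tau$ in total variation. The two runs can thus be coupled to agree except with probability $T\Delta^{-K}+1/s$.

By (c), it remains to bound the mean of
$$\Theta=\operatorname{Re}\,[\hat v\,\psi(W_K,\zeta^*)]\in[-1,1]$$
in the simulated run. This is a randomized function of $(V,W_K)$, computable in $(sT)^{O(1)}$ steps.

*Step 2: hybrids.* Let $\mathcal H_j$ be the cascade in which $R_1,\dots,R_j$ are replaced by independent uniform arrays.

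In $\mathcal H_{j-1}$, the array $W_{j-1}$ is uniform. It is independent of $\Pi$, of the lanes, of $b^*$, and of the part of the view coming from levels below $j$. The rest of $(V,W_K)$ depends on $W_{j-1}$ and $I_j$ only through
$$\big(\Lambda_j(W_{j-1}),\,I_j,\,W_{j-1}^{I_j}\big).$$
Condition on $\Pi$ and apply Lemma 4.1. It replaces the last entry by an independent uniform $U$, at a cost $\sqrt{\lambda/2m}$ in total variation.

By (a), we may next replace $\Phi_j(U)$ by a uniform array, since a distinguisher can generate everything else itself. The result is $\mathcal H_j$. Hence the means of $\Theta$ in $\mathcal H_{j-1}$ and $\mathcal H_j$ differ by at most $2(\delta+\sqrt{\lambda/2m})$.

In $\mathcal H_K$, the array $W_K$ is uniform and independent of $V$, so $\Theta$ has mean zero. ∎

In both applications, a table entry is the contribution of some features to one label, rounded to a multiple of $\eta$. Such a contribution is bounded by $s^2$. A table with $N$ entries therefore has
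$$\lambda\le N\log(3Ts^5/\tau).\tag{5}$$

## 5. Boolean compositions.

**5.1. Construction.** Identify bits with signs. Let $\Delta$ be the least power of two that is at least $s^{\varepsilon/4}$, and put
$$m=\lceil s^{(1-\varepsilon)/2}\rceil,\qquad T=s^{\varepsilon K/8}.$$
In case (i), take $K=\lceil8c/\varepsilon\rceil$ and $\kappa=\lfloor s^{\varepsilon/(2\nu)}\rfloor$. In case (ii), take $\kappa=\lceil(K\log s)^{2/\gamma}\rceil$. In both cases a pair $(b,t)\in[\Delta]\times[m]$ can be written with $\kappa$ bits.

The variables of the core spell an address $(b_1,\dots,b_K)$. The secret is a uniform array $w_0$ of $m$ keys in $G=\{0,1\}^\kappa$, given by $m\kappa$ constant features.

Level $j$ receives an array $w_{j-1}$ of $m$ keys. It contains $m^2$ copies of the circuit of $F$, which compute
$$F\big(w_{j-1}^i,(b_j,t)\big),\qquad i,t\in[m].$$
A uniform lane $I_j$ is fixed in the wiring, and the next level reads
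$$w_j^t=F\big(w_{j-1}^{I_j},(b_j,t)\big),\qquad t\in[m].$$
Finally, $u_\star$ is the first bit of $w_K^1$.

The positions of the gates in the list do not depend on the lanes. Neither do the gates of level $j$, viewed as functions of $(w_{j-1},b_j)$.

The core has size $O(Km^2\kappa^\nu)$. This is $o(s)$ in case (i), and in case (ii) if $\beta$ is small. The completed hierarchy has height at most $K\cdot\operatorname{depth}(F)+2$, as required.

**5.2. Proof of Theorem 3.1.** Fix $C$ with entries bounded by $s$. We use the cascade with no public parameter, with $W_0=w_0$, and with
$$\Phi_j(w)=\big(F(w,(b,t))\big)_{b,t}.$$
Then $W_j$ is the value of $w_j$ at the address $b^*$.

Let $\Lambda_j(w)$ list the rounded contribution of level $j$ to each label, on the key array $w$ and each letter $b\in[\Delta]$. The secret constants are counted in level 1. This table has $q\Delta$ entries.

To check (b), take a scene whose address first differs from $b^*$ at letter $j$. Levels $1,\dots,j$ receive the arrays $W_0,\dots,W_{j-1}$, so their contributions are in the tables. Level $j$ outputs $R_j(b_j)$, which is in the view. From it we compute all later features exactly, including those added in section 3.2. The contribution of the variables is known. The total error is at most $K\eta\le2s\eta$.

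Condition (c) holds with $\psi$ equal to the first bit of $W_K^1$. Condition (a) holds with $K\delta\to0$. Indeed, $(sT)^{O(1)}$ is $\kappa^{O(1)}$ in case (i). In case (ii) it is $2^{O(K\log s)}$, while $\kappa^\gamma\ge(K\log s)^2$.

By (5),
$$\frac\lambda m\le\frac{q\Delta(K+6)\log(s/\tau)}m\le2(K+6)\,s^{-\varepsilon/4}.$$
Also $T\Delta^{-K}\le s^{-\varepsilon/8}$. For small $\beta$, the right side of (4) therefore tends to zero, uniformly in $C$.

The feature $u_s$ is $u_\star$ times a known sign, so the last assertion of the theorem follows. Gaussian weights are bounded by $s$ with probability $1-o(1)$. Hence (2) holds, and Lemma 3.4 gives (i) and (ii). ∎

## 6. Products of signs.

A product cannot choose its factors according to the input. We let the input law make this choice, by setting all the variables of an unwanted factor to $1$. Each level then applies a public linear map to a secret vector. Linear maps are not pseudorandom, so section 4 does not apply. We show instead that the labels reveal only rare noisy parities, which fall into clusters of bounded size.

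**6.1. Construction.** Put
$$T=s^c,\quad \Delta=\lceil s^{\varepsilon/10}\rceil,\quad K=\lceil10(2c+1)/\varepsilon\rceil,\quad \kappa=\lfloor s^{\varepsilon/(6K+16)}\rfloor .$$

A *node* is a word $z$ of length at most $K$ over $[\Delta]$, and $z^-$ is $z$ without its last letter. Draw independent uniform matrices $A_z\in GL_\kappa(\mathbb F_2)$ for $z\neq\emptyset$. These are public. The secret is a uniform vector $w_\emptyset\in\mathbb F_2^\kappa$, and we set $w_z=A_zw_{z^-}$.

The core is a complete $\kappa$-ary tree of *blocks*, with levels from $K$ at the top to $0$ at the bottom. Each block multiplies $\kappa$ arguments along a balanced binary tree. At a level $j\ge1$, the arguments are the outputs of its children. A block of level $0$ owns $\kappa$ pairs of variables. Its $a$th argument is the first variable of pair $a$ if $(w_\emptyset)_a=1$, and the second otherwise.

A scene of the core is a pair $(z,a)\in[\Delta]^K\times[\kappa]$. It determines the *state* of each block, and the input, by the following rules.

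- The top block has state $(z,a)$.
- Suppose a block of positive level has state $(z,a)$. Its child $a'$ has state $(z^-,a')$ if $A_z[a,a']=1$, and is *idle* otherwise. The children of an idle block are idle.
- In a block of level $0$ with state $(\emptyset,a)$, the first variable of pair $a$ equals $-1$. All other variables of the blocks equal $1$.

We also add variables that spell the scene in binary.

By induction, an idle block outputs $1$, and a block in state $(z,a)$ outputs $(-1)^{(w_z)_a}$. Let $u_\star$ be the output of the top block. The core has size and degree $O(\kappa^{K+1})$ and height $O(\log s)$.

Set
$$N=\kappa^{K+2},\qquad \rho_0=4\Delta^2N .$$
For every block and every nonidle state of that block, draw an independent $N(0,\kappa^4\rho_0^2)$ variable. Let $g$ be the sum of the variables attached to the current states. There are at most $2\kappa^K$ blocks, so for large $s$,
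$$\mathbb Eg^2\le32\,\Delta^4\kappa^{3K+8}\le s^\varepsilon .$$
This proves properties 1 and 2 of Theorem 3.2.

**6.2. From labels to probes.** When a block is in state $(z,a)$, each of its composite features equals $(-1)^{\langle v,w_z\rangle}$. The vector $v$ is determined by the position of the feature, by $a$, and, if $z\ne\emptyset$, by $A_z$. Call these values the *signs of the node $z$*. Each node has at most $N$ signs.

A label is the sum of three parts:

1. a known term, from the variables and the idle blocks;
2. one *entry* for each nonidle block, namely the weighted sum $\sum_lC_{1l}\sigma_l$ of its current signs, plus its term in $g$;
3. the term $hu_\star+\tau\xi$, with $h$ as in (3).

With probability $1-o(1)$, all weights of the core are bounded by $\kappa$. Then $\rho_0^2\sum_lC_{1l}^2\le\kappa^4\rho_0^2$ in each block. We can therefore generate each entry, once and for all, as
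$$\sum_lC_{1l}(\sigma_l+\rho_0\xi_l)$$
plus an independent Gaussian variable of known variance.

All labels can thus be generated from independent observations of the form $y=\sigma+\rho\xi$. There is one for each sign, with $\rho=\rho_0$. There is also one for each training example, with $\sigma=u_\star$ and $\rho=\tau/|h|$.

Call a *probe* of $\sigma$ a copy of $\sigma$ flipped independently with probability $1/4$. The law of $|y|$ does not depend on $\sigma$. Given $|y|$, the variable $\sigma\operatorname{sign}(y)$ has mean $t=\tanh(|y|/\rho^2)$. If $t\le1/2$, we can generate $\operatorname{sign}(y)$ by using a probe with probability $2t$ and a fair coin otherwise.

There are polynomially many observations. With probability $1-o(1)$, all their noises $\xi$ and all ratios $h/\sqrt s$ are at most $\log^{2/3}s$ in modulus. Then every $t$ is at most $1/2$. Replacing $2t$ by $\min(2t,1)$ therefore changes the experiment by $o(1)$ in total variation.

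In the new experiment, the set of probed items is independent of the matrices and of the secret. Each sign is probed independently, with probability
$$p\le 2\,\mathbb E|y|/\rho_0^2\le4/\rho_0=1/(\Delta^2N).$$
We add one more probe, of $u_\star(X^*)$, which is not shown to the learner. A probe of $u_\star$ at the scene $(z,a)$ is assigned to the leaf $z$.

**6.3. Clusters.** Join a node $z\ne\emptyset$ to $z^-$ if one of the signs of $z$ is probed. Call the connected components *clusters*.

LEMMA 6.1 (clusters are small). *With probability $1-o(1)$, every cluster carries at most $L=2K+1$ probes, and the test leaf is a cluster by itself that carries only the test probe.*

*Proof.* Explore downward from a fixed node. Examine its signs and those of its children. Whenever a child has a probed sign, examine its children too.

Up to the discovery of a $(K+1)$th probed sign, at most $(K+2)\Delta N$ signs are examined. This discovery therefore has probability at most
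$$\big((K+2)\Delta Np\big)^{K+1}\le\big((K+2)/\Delta\big)^{K+1}.$$
There are at most $2\Delta^K$ starting nodes. With probability $1-O(1/\Delta)$, every cluster thus has at most $K$ probed signs, and so at most $K+1$ nodes.

Since $T^2\Delta^{-K}\to0$, the training and test examples lie on distinct leaves with probability $1-o(1)$. They then add at most $K+1$ probes to a cluster. Finally, the test leaf is joined to its parent with probability at most $Np=o(1)$. ∎

LEMMA 6.2 (completing the noise). *Let $\theta\in(0,1/2)$ satisfy $(1-2\theta)^{-L}-1\le4^{-L}$. Let $k,r\le L$, let $x_1,\dots,x_k\in\mathbb F_2^r$, and let $e_1,\dots,e_k$ be independent $\mathrm{Bernoulli}(\theta)$ bits. There is an independent random vector $e'$ such that $e'+\sum_le_lx_l$ has independent $\mathrm{Bernoulli}(1/4)$ coordinates.*

*Proof.* Let $\mu$ be the desired law, and let $\delta_x$ be the point mass at $x$. The law of $e_lx_l$ has the convolution inverse
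$$\delta_0+\frac\theta{1-2\theta}(\delta_0-\delta_{x_l}).$$
The convolution of these $k$ inverses differs from $\delta_0$ by at most $(1-2\theta)^{-L}-1$ in $\ell^1$ norm. Since $4^{-L}\le\mu\le1$ pointwise, its convolution with $\mu$ is nonnegative. It has mass one, and we take it as the law of $e'$. ∎

**6.4. Proof of Theorem 3.2.** We generate the probe experiment from LPN samples with secret $\mathbf s$. The noise rate is the constant $\theta$ of Lemma 6.2.

*Step 1.* Draw the weights, the scenes, the moduli $|y|$, and the set of probed items. Stop and output $0$ if a weight of the core exceeds $\kappa$ or if the event of Lemma 6.1 fails. Draw $A_z$ uniformly for every node $z$ joined to its parent.

*Step 2.* Consider a cluster with top node $z$. The noiseless values of its probes are now known linear forms in $w_z$. Choose a basis $v_1,\dots,v_k$ of the span of these forms, and take $k$ fresh LPN samples $(\alpha_l,\beta_l)$. The $\alpha_l$ are linearly independent except with probability $2^{L-\kappa}$, in which case we stop.

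Draw $M_z$ uniformly among the invertible matrices that satisfy
$$M_z^{\top}v_l=\alpha_l,\qquad l\le k .$$
Then $M_z$ is uniform in $GL_\kappa(\mathbb F_2)$. It is independent of Step 1 and of the corresponding matrices of the other clusters.

*Step 3.* Extend $M$ inside each cluster by $M_z=A_zM_{z^-}$. For each top node $z\ne\emptyset$, define $A_z=M_zM_{z^-}^{-1}$. Revealing the clusters from the root downward shows that all the $A_z$ are independent and uniform. The vector $w_\emptyset=M_\emptyset\mathbf s$ is uniform and independent of them, and $w_z=M_z\mathbf s$ at every node.

*Step 4.* In a cluster with top node $z$, we have $\beta_l=\langle v_l,w_z\rangle+e_l$. Linear combinations of the $\beta_l$ give all the probed values, with an error $\sum_le_lx_l$ for known vectors $x_l$. Add the noise of Lemma 6.2 to obtain probes with the correct joint law.

*Step 5.* Generate the labels, run the learner, and output $\operatorname{Re}\hat v$ times the test probe.

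This takes $\kappa^{O(1)}$ steps. On LPN samples, the output has mean
$$\tfrac12\operatorname{Re}\mathbb E[\hat v\,u_\star(X^*)]+o(1).$$
On uniform samples, the test probe comes from a uniform bit used nowhere else, so the mean is zero. Thus (LPN) implies (2), and Lemma 3.4 gives property 3. ∎

## 7. Products of phases.

Over $\mathbb Z_Q$, a linear map is within a small error of a pseudorandom map, and the label noise hides this error. We can therefore combine the idle blocks of section 6 with the lanes of section 4. The function $g$ is no longer needed.

**7.1. Construction.** Put
$$T=s^c,\quad\Delta=\lceil s^{\varepsilon/8}\rceil,\quad K=\lceil8(c+1)/\varepsilon\rceil,\quad m=\lceil s^{(1-\varepsilon)/2}\rceil .$$
Let $Q=2^r$ be the least power of two that is at least $s^{2c+5}$. Let $n=\lfloor s^{\varepsilon/(20K+20)}\rfloor$ and $\kappa=nr$. For large $s$ we have $\kappa^{2K+2}\le s^{\varepsilon/8}$. A feature has *phase* $x\in\mathbb Z_Q$ if it equals $\exp(2\pi\mathrm ix/Q)$.

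Let $G=\mathbb Z_Q^\kappa$. The public parameter $\Pi_j$ consists of two uniform binary matrices with $\kappa$ columns. The matrix $A_j$ has rows indexed by $(b,a,k)\in[\Delta]\times[\kappa]^2$, and $B_j$ has rows indexed by $t\in[m]$. Define a linear map $\Phi_j^0:G\to(G^m)^\Delta$ by
$$\Phi_j^0(w)(b)^t_a=\sum_{k}B_j[t,k]\,(A_jw)_{(b,a,k)} .\tag{6}$$
Draw a uniform secret $w_\emptyset\in G^m$ and uniform lanes $I_j$. For $z=(b_1,\dots,b_j)$, set
$$w_z=\Phi_j^0\big(w_{z^-}^{I_j}\big)(b_j).$$

The core is again a tree of blocks with levels $0,\dots,K$. Each block now has $m$ outputs, and each block of positive level has $\kappa^2$ children, indexed by $(k,a')$. Scenes and idle blocks are as in section 6.1. A block of level $j\ge1$ in state $(z,a)$ gives its child $(k,a')$ the state $(z^-,a')$ if $A_j[(b_j,a,k),a']=1$, and leaves it idle otherwise.

A block of level $0$ owns a pair of variables for each $(a,p)\in[\kappa]\times\{0,\dots,r-1\}$. The first has phase $2^p$ in state $(\emptyset,a)$ and equals $1$ otherwise. The second always equals $1$. Output $i$ multiplies one variable from each pair, taking the first when bit $p$ of $(w_\emptyset^i)_a$ is $1$.

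A block of level $j\geq1$ owns $\kappa$ variables that always equal $1$. In each lane $i\in[m]$, it computes two families of products.

- For each $k\in[\kappa]$, the feature $v_{i,k}$ is the product over $a'$ of the $i$th outputs of the children $(k,a')$.
- For each $t\in[m]$, it multiplies $\kappa$ factors. The $k$th factor is $v_{i,k}$ if $B_j[t,k]=1$, and the block's $k$th variable otherwise.

The outputs of the block are the products of the second family in lane $I_j$.

All products follow balanced binary trees, and their factors have disjoint variables. By induction and (6), output $t$ of a block in state $(z,a)$ has phase $(w_z^t)_a$. Let $u_\star$ be the first output of the top block.

There are at most $2\kappa^{2K}$ blocks. The core therefore has size $O(m^2\kappa^{2K+2})=o(s)$, degree at most $\kappa^{2K+2}$, and height $O(\log s)$.

**7.2. A nearby pseudorandom map.** Define $\Phi_j$ as in (6), but add an independent LWE error to each coordinate of $A_jw$ and another to each coordinate of the result.

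LEMMA 7.1. *Under* (LWE), *the pair $(\Pi_j,\Phi_j(U))$ is indistinguishable from $(\Pi_j,U')$, where $U$ and $U'$ are uniform.*

*Proof.* As in [6], replace each LWE vector $\alpha\in\mathbb Z_Q^n$ by the list $\bar\alpha\in\{0,1\}^\kappa$ of its binary digits. This list is uniform, and $\langle\alpha,\mathbf s\rangle=\langle\bar\alpha,\bar{\mathbf s}\rangle$ with $\bar{\mathbf s}=(2^p\mathbf s_l)_{l,p}$. Adding $\langle\bar\alpha,w'\rangle$ to every sample, for one uniform $w'\in G$, makes the secret uniform on $G$. Thus LWE remains hard with uniform binary matrices and a uniform secret.

Apply this to $A_j$, and replace the noisy vector $A_jU$ by a uniform one. That vector consists of $\Delta\kappa$ independent uniform elements of $G$, indexed by $(b,a)$. Each is multiplied by $B_j$ and perturbed. Replace the results by uniform vectors, one at a time. All the sizes involved are polynomial in $n$. ∎

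**7.3. Proof of Theorem 3.3.** Fix $C$ with entries of modulus at most $s$. Run the cascade with the noisy maps $\Phi_j$, starting from $W_0=w_\emptyset$. Lemma 7.1 gives condition (a) of Proposition 4.3, with $\delta=o(1)$.

Let $\Lambda_j(w)$ list the rounded contribution to each label of the composite features of each block of level $j$, for each $(b,a)$, when the incoming array is $w$. Include the blocks of level $0$ in $\Lambda_1$. These maps do not depend on the lanes. They have at most $2q\Delta\kappa^{2K+1}$ entries, so (5) gives
$$\lambda/m=O(s^{-\varepsilon/4}\log s).$$

Take a scene whose address first differs from $b^*$ at letter $j$. The states of all blocks are public, as are the contributions of the variables and of the idle blocks. For the other blocks of level at most $j$, we use the tables. For higher levels and for the added products, we start from $R_j(b_j)$ and apply the exact maps (6).

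We must bound the effect of the errors, measured by distance to zero in $\mathbb Z_Q$. The map $\Phi_l^0$ multiplies a coordinatewise error by at most $\kappa^2$. The noise in $\Phi_l$ adds at most $\kappa n+n\le2\kappa^2$. Hence each array of level $l$ used in the simulation is within $4\kappa^{2l}$ of the true one.

The features of level $0$ are exact. The phase of a feature of level $l\ge1$ is a sum of at most $\kappa^2$ coordinates of the incoming array. All phases are therefore within $4\kappa^{2K}$ of their true values. For large $s$, each label is computed within
$$s\eta+s^2\cdot8\pi\kappa^{2K}/Q\le s\eta+s^{-2c-2}\le2s\eta .$$
This is (b). The same estimate gives (c), where $\psi$ has phase $(W_K^1)_{a^*}$ and $(b^*,a^*)$ is the test scene of the core.

Finally, $T\Delta^{-K}\le1/s$. The right side of (4) thus tends to zero, uniformly in $C$. Gaussian weights are bounded by $s$ with probability $1-o(1)$, so (2) holds and Lemma 3.4 applies. ∎

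## 8. Conclusion.

In the hierarchies built here, a short sequence of compositions leads to the target, and each one that adds a new direction lowers the error (Proposition 2.1). Under our assumptions, no efficient algorithm can follow such a sequence or find a substitute for it. At each level the label shows a sum of many features, and the sum does not reveal the particular terms needed next. A polynomial-time guarantee for a process such as that of [15] therefore needs more than informative parts, at least if it is to tolerate a small error in the model.

Three limitations remain. The theorems are conditional, and they concern specially designed hierarchies. For signs we need the perturbation $g$: we do not know whether the exact model is hard for products of real variables, or what happens for conjunctions of binary detectors. Finally, our argument stops at about $\sqrt s$ labels, whereas the positive result of [9] uses more labels than gates. The range between these two numbers is not settled here.
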